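# A short proof of the decomposition theorem for minimal deterministic stream X-machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning a deterministic stream X-machine from queries requires a smallest finite automaton that agrees with a given 3-valued automaton and never enables, in one state, two processing functions with overlapping domains. Ipate, Gheorghe and Lefticaru proved that such an automaton can be obtained from a closed and domain-consistent decomposition of the state set. This paper gives a short, self-contained proof of their theorem. The decomposition is read off by running the 3-valued automaton alongside an optimal solution, a device known from related minimization problems. Two immediate properties of the resulting sets then suffice, with no covering relation, compatibility relation or auxiliary lemma.

*Keywords:* 3DFA, finite automata, closed decompositions, state minimization, X-machines

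## 1. Introduction

Finite automata can be inferred from queries by the algorithm of Angluin [1]. Systems that manipulate data are better described by extended models such as the *stream X-machine* [2], whose transitions are labelled by processing functions acting on a memory. Some sequences of these functions can never be executed, so a learner is free to accept or reject them. What it learns is therefore a *3-valued deterministic finite automaton* (*3DFA*, for short) [3], from which a smallest deterministic machine must still be extracted.

This problem was studied by Ipate, Gheorghe and Lefticaru [4]. Their main result [4, Theorem 5.1] states that there is a closed and domain-consistent decomposition of the 3DFA all of whose associated automata are minimal solutions. Their proof, the only earlier one known to us, introduces a covering relation that compares two states on all continuations. Three lemmas connect this relation with consistency and with decompositions, and the required decomposition is then built from it.

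Here, states are grouped according to the sequences that *reach* them. Since consistency is itself a statement about such sequences, it can be applied directly. The theorem is proved under the original hypotheses, and no result from [4] or elsewhere is assumed.

Section 2 fixes the notation and section 3 credits the earlier work behind the argument. Section 4 states the problem and introduces a running example. The theorem is proved in section 5, and section 6 concludes.

## 2. Preliminaries

Let $\Phi$ be a finite set of partial functions, called *processing functions*, which also serves as an alphabet. A subset of $\Phi$ is *conflict-free* if its members have pairwise disjoint domains. Every subset of a conflict-free set is conflict-free, and nothing else about processing functions will be used.

A *deterministic finite automaton* (*DFA*) is a tuple $N=(\Phi,S,g,s_0,F)$, with finite state set $S$, total next-state function $g$, initial state $s_0$ and final states $F\subseteq S$. Next-state functions are extended to $\Phi^*$ as usual. The functions *enabled* in a state $s$ form the set
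$$E_N(s)=\{\phi\in\Phi\mid g(s,\phi)\in F\}.$$

**Definition 2.1.** $N$ is *$\Phi$-deterministic* if $E_N(s)$ is conflict-free for every $s\in F$.

For the automaton associated with a stream X-machine, this says that the machine is deterministic.

**Definition 2.2.** A *3DFA* is a tuple $C=(\Phi,Q\cup\{rej\},h,q_0,Acc,\{rej\},\{dont\})$, where $Q=Acc\cup\{dont\}$. Its finite state set is partitioned into the accepting states $Acc$, a rejecting state $rej$ and a don't care state $dont$. The next-state function $h$ is total, $h(dont,\phi)=dont$ for all $\phi\in\Phi$, and every state is reachable from the initial state $q_0$.

These are the standing assumptions of [4, section 4]. For a set $B$ of states of $C$, we write
$$h(B,\phi)=\{h(q,\phi)\mid q\in B\},\qquad E_C(B)=\{\phi\in\Phi\mid h(B,\phi)\cap Acc\neq\emptyset\}.$$

**Definition 2.3.** $C$ is *$\Phi$-deterministic* if $E_C(\{q\})$ is conflict-free for every $q\in Q$. A DFA is *consistent* with $C$ if it accepts every $p\in\Phi^*$ with $h(q_0,p)\in Acc$ and rejects every $p\in\Phi^*$ with $h(q_0,p)=rej$.

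## 3. Background - minimization by closed covers

The use of closed families of overlapping state sets goes back to the work of Paull and Unger on incompletely specified machines [5]. Vaz and Wonham [6] and Su and Wonham [7] developed a similar theory for supervisor reduction.

The idea of attaching to each state of a small machine the original states reached by the same sequences belongs to this literature. It is used by Su for supervisors [8, Theorem 2], by Zhang and Shell for combinatorial filters [9, Definition 17] and, in the form closest to ours, by Larrauri and Bloem for a generalization of Mealy machines [10, Theorem 4]. The last two work with a compatibility relation defined over all continuations. The first uses local conditions, as we do, together with a normality assumption on the small machine.

None of these results deals with $\Phi$-determinism. Our contribution is to show that the same sets give the theorem of [4] directly, with the determinism constraint carried by two inclusions between sets of enabled functions. The second half of our proof, which passes from the decomposition back to an automaton, condenses the classical induction along a run (also found in [4, Lemma 5.2]) and the observation made after Definition 5.6 of [4].

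## 4. Motivation - preserving determinism

Given a $\Phi$-deterministic 3DFA $C$, the problem is to find a *minimal $\Phi$-deterministic DFA consistent with $C$*, that is, one with the fewest states among all DFAs having both properties. Minimizing with respect to consistency alone is not enough.

**Example 4.1.** Let $\Phi=\{\phi_1,\phi_2,\phi_3,\phi_4\}$, where only the domains of $\phi_2$ and $\phi_3$ overlap. Let $Acc=\{q_0,q_1,q_2\}$, let $rej$ and $dont$ be sinks, and let the other transitions be as follows.

| $h$ | $\phi_1$ | $\phi_2$ | $\phi_3$ | $\phi_4$ |
|---|---|---|---|---|
| $q_0$ | $q_1$ | $q_2$ | $dont$ | $rej$ |
| $q_1$ | $q_0$ | $dont$ | $q_2$ | $rej$ |
| $q_2$ | $q_2$ | $dont$ | $dont$ | $rej$ |

This 3DFA is $\Phi$-deterministic. The two-state DFA accepting the sequences without $\phi_4$ is consistent with it, but enables $\phi_2$ and $\phi_3$ together.

A consistent $\Phi$-deterministic DFA needs at least three states. Indeed, the empty sequence and $\phi_1$ lead to final states that enable $\phi_2$ and $\phi_3$, respectively, and so are distinct, while $\phi_4$ leads to a non-final state.

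## 5. Decompositions and minimal $\Phi$-deterministic DFAs

The following notions are those of [4, Definitions 5.2–5.6], including the two further restrictions placed there on decompositions.

**Definition 5.1.** A set $B$ of states of $C$ is *accepting* if $B\subseteq Q$ and *rejecting* if $B\subseteq\{dont,rej\}$. A *decomposition* is a set $D$ of non-empty subsets, each accepting or rejecting, whose union is $Q\cup\{rej\}$. It is also required that $\{dont\}\notin D$ and that exactly one member of $D$, denoted $rej'$, is rejecting.

**Definition 5.2.** $D$ is *closed* if, for all $B\in D$ and $\phi\in\Phi$, the set $h(B,\phi)$ is contained in a member of $D$. It is *domain-consistent* if $E_C(B)$ is conflict-free for every accepting $B\in D$.

Written out, the last condition is the pairwise one of [4]: if $q_1,q_2\in B$ and $h(q_1,\phi_1),h(q_2,\phi_2)\in Acc$, then $\phi_1=\phi_2$ or $dom\ \phi_1\cap dom\ \phi_2=\emptyset$.

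**Definition 5.3.** For a closed and domain-consistent decomposition $D$, the set $C/D$ consists of all DFAs $M=(\Phi,D,h',q_0',D\setminus\{rej'\})$ such that $q_0\in q_0'$ and, for all $B\in D$ and $\phi\in\Phi$:

- if $h(B,\phi)=\{dont\}$, then $h'(B,\phi)=rej'$;
- otherwise, $h'(B,\phi)$ is a member of $D$ that contains $h(B,\phi)$.

Since $D$ is closed and some member contains $q_0$, the set $C/D$ is non-empty.

**Theorem 5.1** ([4, Theorem 5.1]). *For every $\Phi$-deterministic 3DFA $C$ there is a closed and domain-consistent decomposition $D$ such that every $M\in C/D$ is a minimal $\Phi$-deterministic DFA consistent with $C$.*

PROOF. Taking $Acc$ as the final states turns $C$ into a $\Phi$-deterministic DFA consistent with $C$. Hence there is a minimal one, $N=(\Phi,S,g,s_0,F)$. For $s\in S$, let
$$B_s=\{dont\}\cup\{h(q_0,p)\mid p\in\Phi^*,\ g(s_0,p)=s\}.$$
Appending $\phi$ to $p$ gives (1) below, and the consistency of $N$ gives (2):
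$$h(B_s,\phi)\subseteq B_{g(s,\phi)},\tag{1}$$
$$B_s\cap Acc\neq\emptyset\ \Longrightarrow\ s\in F\ \Longrightarrow\ rej\notin B_s.\tag{2}$$

Let $D$ consist of the sets $B_s$ other than $\{dont\}$. The sets $B_s$ contain all states, by reachability, and form a closed family, by (1). Omitting $\{dont\}$ affects neither property, as it lies inside any $B_s$ containing $rej$. A member of $D$ that meets $Acc$ is accepting, by (2), and any other member equals $\{dont,rej\}$. Thus $D$ is a closed decomposition. If $B_s\in D$ is accepting, it meets $Acc$, so $s\in F$. Moreover, $E_C(B_s)\subseteq E_N(s)$, by (1) and by (2) applied to $g(s,\phi)$. Thus $D$ is domain-consistent.

Let $M\in C/D$. As $dont\in rej'$, both cases of Definition 5.3 give $h(B,\phi)\subseteq h'(B,\phi)$. By induction on the length of $p$, we get $h(q_0,p)\in h'(q_0',p)$ for all $p\in\Phi^*$. A member of $D$ is final if it meets $Acc$ and non-final if it contains $rej$, so $M$ is consistent with $C$. If $h'(B,\phi)$ is final, then $h(B,\phi)$ is a non-empty subset of $Q$ other than $\{dont\}$, so it meets $Acc$. Hence $E_M(B)\subseteq E_C(B)$, and $M$ is $\Phi$-deterministic because $D$ is domain-consistent. Finally, $M$ has $|D|\le|S|$ states, so it is minimal. ∎

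**Note 5.1.** The DFAs in [4, section 5] have exactly one non-final state, whereas $N$ was chosen among DFAs with any number of them. Every $M\in C/D$ has exactly one, so it is also minimal in the narrower class.

The same holds if the non-final state is required to be a sink. A consistent DFA of that kind can exist only if $h(rej,\phi)\in\{dont,rej\}$ for all $\phi$. In that case $h(rej',\phi)$ either equals $\{dont\}$ or contains $rej$, so $h'(rej',\phi)=rej'$.

**Example 5.1.** For $C$ as in Example 4.1, let $N$ have final states $s_0,s_1$ and a non-final sink $r$. Let $\phi_1$ exchange $s_0$ and $s_1$, let $\phi_2$ loop at $s_0$ and $\phi_3$ at $s_1$, and let all other transitions lead to $r$. This three-state DFA is $\Phi$-deterministic and consistent with $C$, hence minimal. The construction gives
$$B_{s_0}=\{q_0,q_2,dont\},\qquad B_{s_1}=\{q_1,q_2,dont\},\qquad B_r=\{dont,rej\}.$$
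The set $h(B_{s_0},\phi_2)=h(B_{s_1},\phi_3)=\{q_2,dont\}$ lies in both accepting subsets, and all other choices are forced. So $C/D$ contains four DFAs, all of them minimal.

The exact algorithm of [4] searches for a decomposition with as few members as possible. The proof above also shows that any such decomposition will do.

**Corollary 5.1.** *If $D'$ is a closed and domain-consistent decomposition with the fewest members, then every $M\in C/D'$ is a minimal $\Phi$-deterministic DFA consistent with $C$.*

PROOF. Definition 5.3 gives $h(B\cup\{dont\},\phi)\subseteq h'(B,\phi)\cup\{dont\}$ for all $B\in D'$. By induction, $h(q_0,p)\in h'(q_0',p)\cup\{dont\}$ for all $p$, which suffices for consistency. The argument for $\Phi$-determinism is unchanged, and $|D'|\le|D|\le|S|$. ∎

## 6. Conclusions

The decomposition theorem of Ipate, Gheorghe and Lefticaru follows from the two properties (1) and (2) and one induction along a run. States never have to be compared on their continuations, and determinism passes from an optimal automaton $N$ to every $M\in C/D$ through the inclusions
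$$E_M(B_s)\subseteq E_C(B_s)\subseteq E_N(s).$$
The argument uses only that subsets of conflict-free sets are conflict-free. It therefore applies unchanged to any other constraint on enabled functions that is inherited by subsets, such as a bound on their number. It does not alter the cost of finding a smallest decomposition.
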